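# The Price of Robustness in Behavior Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavior policy search lowers the variance of policy evaluation by choosing the policy that collects the data. Chen et al. (2026) make this choice robust to an unknown transition function $p_\omega$. We ask what robustness costs: by what factor must the importance sampling variance of a single behavior policy exceed that of an oracle that knows $\omega$? We answer this for smooth, regular families of finite MDPs with positive transition probabilities and a long horizon $T$. When the task is to evaluate the probability of surviving $T$ steps, every Markov behavior policy loses an exponential factor. A policy that adapts within the episode loses only $T^{\kappa+o(1)}$, where
$$\kappa=\max_\omega \operatorname{tr}\big[J_\omega(2J_\omega+I_\omega)^+\big],$$
and no policy has a smaller exponent. Here $J_\omega$ and $I_\omega$ are the Fisher information matrices of the actions and transitions of a tilted Markov chain. For accumulated rewards, the factor is $1+\Theta(1)$ for Markov policies and $1+\Theta(\log T/T)$ in general.

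## 1 Introduction

A well-chosen behavior policy can make importance sampling more accurate than on-policy Monte Carlo (Hanna et al., 2017). The best choice depends on the transition function, which a simulator only approximates. Chen et al. (2026) therefore consider a compact parametric family $\{p_\omega\}$ and search for the Markov behavior policy with the smallest worst-case variance. Their convergence theorem compares their algorithm with the best robust policy in its class.

This leaves open how good a robust policy can be. The number of episodes needed for a given mean squared error is proportional to the variance. The ratio between the variance of a robust policy and that of an oracle therefore measures the extra real-world data required because $\omega$ is unknown. We call the smallest achievable worst-case ratio the *price of robustness*.

The answer depends on whether the policy has memory, because a long episode reveals information about $\omega$ while it is being collected. Apart from the degenerate cases excluded in our theorems, the price is as follows.

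| Task | Markov policies | All policies |
|---|---|---|
| Survival probability | $e^{\Theta(T)}$ | $T^{\kappa+o(1)}$ |
| Accumulated reward | $1+\Theta(1)$ | $1+\Theta(\log T/T)$ |

We make four contributions. **(1)** For survival probabilities, we show that Markov policies pay an exponential price, and that plugging in the maximum likelihood estimate can do so too (Section 4.1). **(2)** We determine the exact exponent $\kappa$, through a stochastic gradient policy and a matching lower bound for all policies (Sections 4.2 and 4.3). **(3)** We determine the order of the price for accumulated rewards (Section 5). **(4)** On the min–max objective of Chen et al. itself, we give a family in which our policy beats every Markov policy by an exponential factor (Section 6).

## 2 Related Work

**Behavior Policy Search.** Hanna et al. (2017) optimize the behavior policy by gradient descent. Liu and Zhang (2024) derive a square-root recursion for the optimal policy under fixed dynamics, and equation (3) below is a stationary version of it. Zhong et al. (2022) and Mukherjee et al. (2022) adapt data collection over many episodes. Douglas et al. (2026) study minimax logging for one-step decisions. We keep the setting of Chen et al. (2026), in which the policy is fixed before deployment, episodes are independent, and the estimator is ordinary importance sampling.

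**Rare-Event Simulation.** Tilting a chain by an eigenvector (Bucklew et al., 1990) and mixing sampling distributions (Hesterberg, 1995) are classical, and we use both. Dupuis and Wang (2005) show that adapting within a run gives the optimal exponential rate where static schemes can fail. Their model is known and its transitions can be changed. Ours is unknown, only actions can be changed, and we resolve the polynomial factor.

**Universal Prediction.** A cost of $\frac12\log T$ per parameter is familiar from universal coding (Rissanen, 1984). The closest result is that of Yagli et al. (2018), who determine the minimax Rényi redundancy of memoryless sources through the constant term. Lemma 4.1 turns our problem into one of Rényi redundancy of order two, for a Markov source whose side information arrives causally and depends on the unknown parameter. In the side-information models of Bhatt and Kim (2021) and Liu et al. (2024), the contexts are not tied to that parameter. Here they are, and the coefficient of $\log T$ varies continuously with their informativeness. To our knowledge, this coefficient is also new as a statement about prediction.

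## 3 Background

### 3.1 Markov Decision Process

Let $\mathcal S$ and $\mathcal A$ be finite. Fix a strictly positive initial distribution $p_0$ and a strictly positive target policy $\pi(a|s)$. The uncertainty set $\Omega\subset\mathbb R^m$ is compact and convex with nonempty interior. The transition probabilities $p_\omega$ are strictly positive and $C^3$ in $\omega$ on a neighborhood of $\Omega$, as for a smooth softmax model. We write $H_t=(S_0,A_0,\dots,S_t)$ and study two returns $g$.

* **Survival.** Each $p_\omega(\cdot|s,a)$ is a positive distribution on $\mathcal S\cup\{\partial\}$, where $\partial$ is an absorbing failure state. The return is $g=\mathbf 1\{S_T\ne\partial\}$.
* **Accumulated reward.** There is no failure state, and $g=\sum_{t<T}r(S_t,A_t)$ with $r\in[0,1]$.

Constants $c,C>0$, and those hidden in $O$, $\Theta$ and $\asymp$, may depend on the family. They do not depend on $T$ or the behavior policy, and are uniform in $\omega$ unless a particular $\omega$ has been fixed.

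### 3.2 Variance of Policy Evaluation

A behavior policy $\mu$ is a sequence of strictly positive distributions $\mu_t(\cdot|H_t)$. It is *Markov* if $\mu_t$ depends only on $t$ and $S_t$. The estimator
$$\mathrm{IS}\doteq g\prod_{t<T}\frac{\pi(A_t|S_t)}{\mu_t(A_t|H_t)}$$
is unbiased for every $\mu$ and $\omega$. Let $\mathbb V_T(\omega,\mu)$ be its variance. The *oracle variance* is $\mathbb V_T^*(\omega)\doteq\inf_\mu\mathbb V_T(\omega,\mu)$.

### 3.3 The Price of Robustness

Define
$$\mathcal R_T(\omega,\mu)\doteq\frac{\mathbb V_T(\omega,\mu)}{\mathbb V_T^*(\omega)},\qquad \mathrm{PoR}_T\doteq\inf_\mu\sup_{\omega\in\Omega}\mathcal R_T(\omega,\mu).\tag{1}$$
Restricting the infimum to Markov policies defines $\mathrm{PoR}_T^{\rm Markov}$. The price also controls the min–max variance, since
$$\sup_\omega\mathbb V_T^*(\omega)\le\inf_\mu\sup_\omega\mathbb V_T(\omega,\mu)\le\mathrm{PoR}_T\cdot\sup_\omega\mathbb V_T^*(\omega).\tag{2}$$

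## 4 Evaluating Survival Probabilities

We first identify the trajectories that dominate the variance. We then construct a policy that learns along them, and show that its exponent is optimal.

### 4.1 The Tilted Chain

For a function $\varphi$ on $\mathcal S$, write $(p_\omega\varphi)(s,a)=\sum_{s'\in\mathcal S}p_\omega(s'|s,a)\varphi(s')$.

**Lemma 4.1 (Variance Ratio Expression).** *There are a unique $\Lambda_\omega>0$ and a positive $\varphi_\omega$, unique up to scale, such that*
$$\Lambda_\omega\varphi_\omega(s)=\Big(\sum_a\pi(a|s)\sqrt{(p_\omega\varphi_\omega)(s,a)}\Big)^2.\tag{3}$$
*The number $\Lambda_\omega$ and the probability distributions*
$$b_\omega(a|s)\doteq\pi(a|s)\sqrt{\frac{(p_\omega\varphi_\omega)(s,a)}{\Lambda_\omega\varphi_\omega(s)}},\qquad q_\omega(s'|s,a)\doteq\frac{p_\omega(s'|s,a)\varphi_\omega(s')}{(p_\omega\varphi_\omega)(s,a)}$$
*are $C^3$ in $\omega$. Moreover, $\mathbb V_T^*(\omega)\asymp\Lambda_\omega^T$ and*
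$$\mathcal R_T(\omega,\mu)\asymp M_T(\omega,\mu)\doteq\sum_{h}p_0(s_0)\prod_{t<T}\frac{b_\omega(a_t|s_t)^2\,q_\omega(s_{t+1}|s_t,a_t)}{\mu_t(a_t|h_t)},\tag{4}$$
*where the sum runs over surviving trajectories.*

Appendix A.2 gives the proof. Since $M_T(\omega,b_\omega)=1$, the stationary policy $b_\omega$ attains the oracle variance up to a constant. We call the chain with actions from $b_\omega$ and transitions from $q_\omega$ the *tilted chain*. It never fails.

**Theorem 4.2 (Exponential Prices).**

*(a) If $b_\omega$ is not constant on $\Omega$, then $\mathrm{PoR}_T^{\rm Markov}=e^{\Theta(T)}$.*

*(b) Let $\mu_t=b_{\hat\omega_t}$, where $\hat\omega_t\in\Omega$ maximizes the likelihood of the transitions in $H_{t-1}$. Suppose $\omega$ is an interior point, $\nabla\Lambda_\omega\ne0$, and $b_{\omega'}\ne b_\omega$ for all $\omega'\ne\omega$. Then $\mathcal R_T(\omega,\mu)\ge e^{cT}$ for large $T$.*

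This is proved in Appendix A.3. Part (b) reflects survivorship bias: the likelihood estimate is inconsistent on the trajectories that dominate the variance.

### 4.2 Tilted Score Ascent

Let $(s,a,s')$ be one step of the stationary tilted chain, and define
$$J_\omega\doteq\mathbb E\big[\nabla\log b_\omega\,\nabla\log b_\omega^\top\big],\qquad I_\omega\doteq\mathbb E\big[\nabla\log q_\omega\,\nabla\log q_\omega^\top\big].$$
With ${}^+$ denoting the pseudoinverse, put
$$\kappa(\omega)\doteq\operatorname{tr}\big[J_\omega(2J_\omega+I_\omega)^+\big].$$
The matrix $J_\omega$ measures how strongly the oracle policy depends on $\omega$. The matrix $I_\omega$ measures how much the tilted transitions reveal about it.

For the rest of this section, we assume that **the derivative of $\omega\mapsto(b_\omega,q_\omega)$ has constant rank $k$ near $\Omega$**. This is also the rank of $2J_\omega+I_\omega$, so $\kappa$ is continuous. We do not assume that $\omega$ is identifiable.

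By the constant rank theorem, near any $\omega_0$ the pair $(b,q)$ is a $C^3$ function of $k$ local coordinates $z=z(\omega)$, with $z(\omega_0)=0$. Let $J,I$ be the information matrices in these coordinates at $z=0$. After a linear change of coordinates,
$$2J+I=\mathrm{Id},\qquad B\doteq4J+I=\mathrm{Id}+2J,\qquad \mathrm{Id}\preceq B\preceq2\,\mathrm{Id}.\tag{5}$$
Set $\ell_z(s,a,s')\doteq2\log b_z(a|s)+\log q_z(s'|s,a)$.

> **Algorithm 1: Tilted Score Ascent**
>
> 1. **Input:** a center $\omega_0$, an accuracy $\varepsilon\in(0,\frac12]$, and a radius $\delta$.
> 2. Set $K=\{z:|z|\le\delta\}$, $D=\mathrm{Id}-(1-\varepsilon)B^{-1}$, $n_t=t+\lceil\delta^{-2}\rceil$, and $\hat z_0=0$.
> 3. **For** $t=0,1,\dots$ **do**
> 4. &emsp;Draw $A_t\sim b_{\hat z_t}(\cdot|S_t)$ and observe $S_{t+1}$. Stop if $S_{t+1}=\partial$.
> 5. &emsp;Set $\hat z_{t+1}=\mathrm{Proj}_K\big[\hat z_t+\nabla\ell_{\hat z_t}(S_t,A_t,S_{t+1})/n_{t+1}\big]$, projecting in the norm $|x|_D^2=x^\top Dx$.

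Up to a bounded term and terms independent of $\omega$, the sum of $\ell$ over $t$ steps is the transition log-likelihood minus $t\log\Lambda_\omega$; see (9). Algorithm 1 thus uses a biased likelihood, in the spirit of Kumar and Becker (1982). Here the bias is the growth rate of the oracle variance.

To cover $\Omega$, we mix copies of the algorithm. The *mixture* of policies $\mu^j$ with weights $w_j$ draws $j$ once, runs $\mu^j$, and uses $\sum_jw_j\prod_t\mu^j_t(A_t|H_t)$ as the denominator of the importance ratio.

**Theorem 4.3 (Polynomial Upper Bound).** *There is a mixture $\mu$ of copies of Algorithm 1, independent of $T$, such that for every $\varepsilon>0$,*
$$\mathcal R_T(\omega,\mu)\le C_\varepsilon T^{\kappa(\omega)+\varepsilon}\qquad\text{for all }\omega\in\Omega,\ T\ge1.$$

Appendix A.4 contains the proof. Because (4) is an exponential moment, rare estimation errors affect the exponent, and a mean squared error bound would not suffice. We control them with a single potential function.

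### 4.3 The Exact Exponent

**Theorem 4.4 (Matching Lower Bound).** *For every nonempty open $\mathcal O\subset\Omega$ and every $\varepsilon>0$, there is $c>0$ such that, for all $T$ and all behavior policies $\mu$,*
$$\sup_{\omega\in\mathcal O}\mathcal R_T(\omega,\mu)\ge c\,T^{\sup_{\mathcal O}\kappa-\varepsilon}.$$
*Consequently,*
$$\lim_{T\to\infty}\frac{\log\mathrm{PoR}_T}{\log T}=\max_{\omega\in\Omega}\operatorname{tr}\big[J_\omega(2J_\omega+I_\omega)^+\big].$$

The proof appears in Appendix A.5. The policy of Theorem 4.3 therefore has the optimal exponent on every open subset simultaneously.

For a scalar parameter, $\kappa=J/(2J+I)$. This equals the universal coding value $\frac12$ when the transitions are uninformative, and tends to zero as $I/J$ grows. For unstructured uncertainty, the exponent depends only on the size of the MDP.

**Corollary 4.5 (Tabular Uncertainty).** *If $\Omega$ is a full-dimensional compact convex set of positive transition functions, then*
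$$\mathrm{PoR}_T=T^{|\mathcal S|(|\mathcal A|-1)/2+o(1)}.$$

This is proved in Appendix A.6. It holds however small the set is. Every compact family of positive transition functions lies in such a set, so the same expression bounds its price from above, with no rank assumption.

## 5 Evaluating Accumulated Rewards

Assume that $\sum_a\pi(a|s)r(s,a)$ is not constant in $s$. Let $v_\omega>0$ be the long-run average reward of $\pi$, and let $\beta_\omega$ be its relative value function. Define the advantage and its normalization by
$$\alpha_\omega(s,a)\doteq r(s,a)+(p_\omega\beta_\omega)(s,a)-v_\omega-\beta_\omega(s),\qquad f_\omega\doteq\alpha_\omega/v_\omega.$$
Let $p_{\hat\omega_t}$ be a member of the family nearest to the empirical transition function of $H_t$, with unvisited rows taken uniform. Since $\sum_a\pi(a|s)f_\omega(s,a)=0$, the formula
$$\mu_t(a|H_t)\doteq\pi(a|S_t)\Big(1+\frac{f_{\hat\omega_t}(S_t,a)}T\Big)\tag{6}$$
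defines a behavior policy for large $T$.

**Theorem 5.1 (Price for Accumulated Rewards).** *For large $T$, we have $\mathbb V_T^*(\omega)\asymp T$, and policy (6) satisfies*
$$\mathbb V_T(\omega,\mu)\le\mathbb V_T^*(\omega)+C\log T\qquad\text{for all }\omega\in\Omega.$$
*If $f_\omega$ is not constant on $\Omega$, then*
$$\mathrm{PoR}_T=1+\Theta\Big(\frac{\log T}T\Big),\qquad \mathrm{PoR}_T^{\rm Markov}=1+\Theta(1).$$

Appendix A.7 proves this. The importance ratio of (6) cancels the accumulated advantages. It plays the role of the control variate in doubly robust estimation (Jiang and Li, 2016) and adaptive simulation (Henderson and Simon, 2004). Typical trajectories dominate the variance here, so an ordinary plug-in estimate suffices.

## 6 A Worked Example

Consider survival with $\mathcal S=\mathcal A=\{-1,1\}$, uniform $\pi$, and $\Omega=[-\frac12,\frac12]$. For a fixed $\gamma\in[0,1]$, let
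$$p_\omega(s'|s,a)=\Big(\frac{1+a\omega}2\Big)^2\,\frac{1+\gamma s'\omega}2,$$
with the remaining probability assigned to failure. Equation (3) has the solution $\varphi_\omega\equiv1$, $\Lambda_\omega=\frac14$. Hence
$$b_\omega=\frac{1+a\omega}2,\quad q_\omega=\frac{1+\gamma s'\omega}2,\quad J_\omega=\frac1{1-\omega^2},\quad I_\omega=\frac{\gamma^2}{1-\gamma^2\omega^2}.$$
The exponent $\kappa(\omega)$ is largest at $\omega=\pm\frac12$. Every oracle variance is of order $4^{-T}$, so Theorem 4.4 gives the min–max variance itself:
$$\inf_\mu\sup_\omega\mathbb V_T(\omega,\mu)=4^{-T}\,T^{\frac{4-\gamma^2}{8+\gamma^2}+o(1)}.$$
The exponent falls from $\frac12$ to $\frac13$ as $\gamma$ rises from $0$ to $1$.

By Theorem 4.2, the best Markov policy has worst-case variance $4^{-T}e^{\Theta(T)}$. Even an exact solution of the problem of Chen et al. (2026), under any Markov parameterization, is therefore exponentially worse on this family.

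## 7 Conclusion

Memory within an episode reduces the price of robustness from exponential to polynomial for survival probabilities, with an exact exponent given by two Fisher information matrices. For accumulated rewards, it makes the price tend to one. These results are asymptotic in the horizon for a fixed family and concern ordinary importance sampling. The constants, and the number of mixture components needed for a given $\varepsilon$, can be large. We have not determined the subpolynomial factor in Theorem 4.4 or the leading constant in Theorem 5.1.

## A Proofs

### A.1 Definitions and Standard Facts

**Local coordinates.** Let $N$ be the Jacobian of $z(\omega)$ at $\omega_0$, which has full row rank. By (5), $J_{\omega_0}=N^\top JN$ and $2J_{\omega_0}+I_{\omega_0}=N^\top N$. Since $N(N^\top N)^+N^\top=\mathrm{Id}$,
$$\kappa_0\doteq\kappa(\omega_0)=\operatorname{tr}J=\tfrac12\operatorname{tr}(B-\mathrm{Id}).$$
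Locally, $M_T$ depends on $\omega$ only through $z$, and we write $M_T(z,\mu)$. If $k=0$, then $b_\omega$ is constant and Theorems 4.3 and 4.4 are immediate, so we take $k\ge1$.

Write $\xi_z=\nabla\ell_z$. Let $\mathbb E_{z,s}$ average over $a\sim b_z(\cdot|s)$ and $s'\sim q_z(\cdot|s,a)$, so that $\mathbb E_{z,s}\xi_z=0$. Define
$$B_s=\mathbb E_{0,s}[\xi_0\xi_0^\top],\qquad F_s=-\mathbb E_{0,s}[\nabla^2\ell_0].$$
Let $P$ be the state transition matrix of the tilted chain at $z=0$. A bar on a function of the state denotes its stationary mean. The score of $q$ has mean zero given $(s,a)$, so it is orthogonal to the score of $b$. The usual information identities then give
$$\bar B=4J+I=B,\qquad \bar F=2J+I=\mathrm{Id}.\tag{7}$$

**Poisson equation.** The matrix $P$ is positive. For any scalar or matrix function $\Gamma_s$, the series $U=\sum_{j\ge0}P^j(\Gamma-\bar\Gamma)$ therefore converges, and
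$$\Gamma_s+(PU)_s-U_s=\bar\Gamma.\tag{8}$$
We use this to average out the state, as in stochastic approximation (Benveniste et al., 1990).

**Mixtures.** Put $m_t=\sum_jw_j\prod_{u<t}\mu^j_u(a_u|h_u)$. The mixture is the behavior policy $\mu_t(a_t|h_t)=m_{t+1}/m_t$. Since $m_T\ge w_j\prod_t\mu_t^j$, it satisfies $M_T(\omega,\mu)\le M_T(\omega,\mu^j)/w_j$ for each $j$.

**Van Trees inequality** (Van Trees, 1968). Let $Q_z$ be positive distributions on a finite set that are $C^1$ in $z$, with Fisher information $\mathcal I(z)$. Let $z$ have a $C^1$ density $\lambda$ on $\mathbb R^k$, supported on a cube, with finite information $\mathcal I(\lambda)=\int\nabla\lambda\nabla\lambda^\top/\lambda$. Then every estimator $\hat z$ satisfies
$$\mathbb E(\hat z-z)(\hat z-z)^\top\succeq\big(\mathbb E\,\mathcal I(z)+\mathcal I(\lambda)\big)^{-1}.$$

### A.2 Proof of Lemma 4.1

Let $\mathcal T\varphi$ denote the right side of (3). The map $\mathcal T$ is continuous, is homogeneous of degree one, and sends nonzero nonnegative vectors to positive vectors. Brouwer's theorem, applied to $\mathcal T\varphi/\|\mathcal T\varphi\|_1$ on the simplex, gives a positive eigenpair.

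Suppose $(\Lambda,\varphi)$ and $(\Lambda',\varphi')$ are positive eigenpairs with $\Lambda'\le\Lambda$. Rescale so that $\varphi\le\varphi'$, with equality at some $s$. If $\varphi\ne\varphi'$, positivity of $p_\omega$ gives $\mathcal T\varphi(s)<\mathcal T\varphi'(s)$. This means $\Lambda<\Lambda'$, a contradiction, so the eigenpair is unique.

In the variables $\log\varphi$, the Jacobian of $\log\mathcal T$ at the eigenvector is the positive stochastic matrix $P_\omega(s,s')=\sum_ab_\omega(a|s)q_\omega(s'|s,a)$. Normalize by $\sum_s\log\varphi(s)=0$. The linearized equations are $(P_\omega-\mathrm{Id})x=y\mathbf 1$ and $\sum_sx(s)=0$. Averaging under the stationary law gives $y=0$, and then $x=0$. The implicit function theorem gives $C^3$ dependence on $\omega$.

The definitions of $b_\omega$ and $q_\omega$ yield
$$\pi(a|s)^2p_\omega(s'|s,a)=\Lambda_\omega\,b_\omega(a|s)^2\,q_\omega(s'|s,a)\,\frac{\varphi_\omega(s)}{\varphi_\omega(s')}.\tag{9}$$
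The last factor telescopes along a trajectory. By compactness of $\Omega$, $\mathbb E[\mathrm{IS}^2]\asymp\Lambda_\omega^TM_T(\omega,\mu)$.

Failure at the first step has probability at least $c$ and makes $\mathrm{IS}$ zero. By Cauchy–Schwarz, $(\mathbb E\,\mathrm{IS})^2\le(1-c)\mathbb E[\mathrm{IS}^2]$. Hence $\mathbb V_T\asymp\Lambda_\omega^TM_T$ as well.

Let $\mathbb E_\omega^*$ denote expectation under the tilted chain started from $p_0$. Then $M_T=\mathbb E_\omega^*\prod_t(b_\omega/\mu_t)$, and Jensen's inequality gives
$$\log M_T(\omega,\mu)\ge\sum_{t<T}\mathbb E_\omega^*\,\mathrm{KL}\big(b_\omega(\cdot|S_t)\,\|\,\mu_t(\cdot|H_t)\big)\ge0.\tag{10}$$
Since $M_T(\omega,b_\omega)=1$, we have $\inf_\mu M_T=1$. The remaining claims follow. ∎

### A.3 Proof of Theorem 4.2

(a) Choose $\omega,\omega',s$ with $b_\omega(\cdot|s)\ne b_{\omega'}(\cdot|s)$. By Pinsker's inequality, their divergences from any one distribution sum to at least $c$. Both tilted chains visit $s$ at each time with probability bounded below. For Markov $\mu$, (10) therefore gives
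$$\log M_T(\omega,\mu)+\log M_T(\omega',\mu)\ge cT.$$
Conversely, $M_T(\omega,\pi)\le C^T$.

(b) Under the tilted chain at $\omega$, the empirical law of $(S_t,A_t,S_{t+1})$ converges almost surely to its stationary law $\nu$. The normalized log-likelihood thus converges uniformly on $\Omega$ to $L(\omega')=\mathbb E_\nu\log p_{\omega'}$.

Take logarithms in (9). The $\varphi$ terms cancel in expectation by stationarity, and both scores have mean zero at $\omega$. Hence $\nabla L(\omega)=\nabla\log\Lambda_\omega\ne0$, so $\omega$ does not maximize $L$. Almost surely, $\hat\omega_t$ eventually avoids a fixed open neighborhood of $\omega$.

Outside that neighborhood, compactness gives $\sum_s\mathrm{KL}(b_\omega(\cdot|s)\|b_{\omega'}(\cdot|s))\ge c$. Given $H_{t-1}$, every value of $S_t$ has probability bounded below. All sufficiently late terms in (10) therefore exceed a positive constant. ∎

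### A.4 Proof of Theorem 4.3

Fix $\omega_0$, $\varepsilon$, and a true parameter $z\in K$. Let $\mu$ be Algorithm 1. In Steps 1 and 2, constants in $O(\cdot)$ may depend on $\varepsilon$ but not on $\delta$.

**Step 1: a potential.** Let $\hat{\mathbb E}$ refer to the process that draws each step from $b_{\hat z_t}q_{\hat z_t}$. Rearranging (4) gives
$$M_T(z,\mu)=\hat{\mathbb E}\exp\sum_{t<T}(\ell_z-\ell_{\hat z_t})(S_t,A_t,S_{t+1}).\tag{11}$$
Put $G=\mathrm{Id}-D=(1-\varepsilon)B^{-1}$, and note that $D\succeq\varepsilon\,\mathrm{Id}$. Define
$$\Gamma_s=\tfrac12(GB_sG-F_s+D),\qquad \tau_s=\tfrac12\operatorname{tr}(DB_s).$$
By (5) and (7),
$$\bar\Gamma=-\tfrac12\varepsilon(1-\varepsilon)B^{-1}\preceq-\tfrac\varepsilon8\,\mathrm{Id},\qquad \bar\tau=\kappa_0+\tfrac{\varepsilon k}2.\tag{12}$$
Let $U_s$ and $u_s$ solve (8) for $\Gamma$ and $\tau$, respectively. With $e_t=z-\hat z_t$, set
$$\Psi_t=\frac{n_t}2|e_t|_D^2+e_t^\top U_{S_t}e_t+\frac{u_{S_t}}{n_t}.$$

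**Step 2: one transition.** Abbreviate $e=e_t$, $n=n_t$, $\xi=\xi_{\hat z_t}$, $s=S_t$ and $s'=S_{t+1}$. Let $\rho=|e|^2+1/n$, which is at most $5\delta^2$.

Projection is nonexpansive, and both $z$ and $\hat z_t$ lie in $K$. Hence $|e_{t+1}|_D\le|e-\xi/(n+1)|_D$ and $|e_{t+1}-e|=O(1/n)$. In particular,
$$\frac{n+1}2|e_{t+1}|_D^2-\frac n2|e|_D^2\le\frac12e^\top De-e^\top D\xi+\frac{\xi^\top D\xi}{2n}.$$
Taylor's theorem gives $\ell_z-\ell_{\hat z_t}=e^\top\xi+\frac12e^\top\nabla^2\ell_{\hat z_t}e+O(|e|^3)$. Thus $X_t\doteq\ell_z-\ell_{\hat z_t}+\Psi_{t+1}-\Psi_t$ satisfies
$$X_t\le e^\top G\xi+e^\top\Big(\frac{\nabla^2\ell_{\hat z_t}+D}2+U_{s'}-U_s\Big)e+\frac{\frac12\xi^\top D\xi+u_{s'}-u_s}n+O(\delta\rho).$$
The first term is $O(\sqrt\rho)$ and has conditional mean zero. The other terms are $O(\rho)$.

Expand the exponential of the right side to second order. The quadratic term is $\frac12(e^\top G\xi)^2$, with a total remainder of $O(\rho^{3/2})=O(\delta\rho)$. In the remaining conditional expectations, replacing $\hat z_t$ by $0$ costs another $O(\delta\rho)$. Using (8), we obtain
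$$\begin{aligned}\hat{\mathbb E}[\exp X_t\mid H_t]&\le1+e^\top\big(\Gamma_s+(PU)_s-U_s\big)e+\frac{\tau_s+(Pu)_s-u_s}n+O(\delta\rho)\\&=1+e^\top\bar\Gamma e+\frac{\bar\tau}n+O(\delta\rho).\end{aligned}$$
Choose $\delta$ so that the last term is at most $\varepsilon\rho/8$. By (12), the whole expression is then at most $1+(\bar\tau+\varepsilon)/n$.

**Step 3: iteration and mixing.** We have $\Psi_0\le C$ and $\Psi_T\ge-C$. Iterating the last bound in (11) gives, for all $z\in K$,
$$M_T(z,\mu)\le C\prod_{t<T}\Big(1+\frac{\bar\tau+\varepsilon}{n_t}\Big)\le C_\varepsilon T^{\kappa_0+(1+k/2)\varepsilon}.$$
Each $\omega_0$ has a neighborhood on which $z(\omega)\in K$ and $\kappa(\omega)\ge\kappa_0-\varepsilon$. Finitely many of these neighborhoods cover $\Omega$. The uniform mixture of their policies has $M_T\le C_\varepsilon T^{\kappa(\omega)+(2+k/2)\varepsilon}$ throughout $\Omega$.

Finally, mix these policies over $\varepsilon=2^{-j}$ with weights $2^{-j}$, $j\ge1$, and apply Lemma 4.1. ∎

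### A.5 Proof of Theorem 4.4

Fix $\omega_0\in\mathcal O$ and any policy $\mu$. The map $z(\omega)$ is a submersion, so for small $\delta\le1$ the image of $\mathcal O$ contains $K=\{|z|\le\delta\}$. Let $\lambda$ be a product of squared-cosine densities on a cube inside $K$. Put $G=B^{-1}$. Constants in $O(\cdot)$ do not depend on $\delta$.

**Step 1: an auxiliary law.** We define a joint law $Q$ of $(z,H_T)$ in which each step carries information about the current estimation error. The construction is modeled on feedback coding (Schalkwijk and Kailath, 1966).

Draw $z\sim\lambda$ and $S_0\sim p_0$ independently. Recursively, put $\tilde z_t=\mathbb E_Q[z|H_t]\in K$ and $e_t=z-\tilde z_t$. Given $(z,H_t)$, draw $(A_t,S_{t+1})=(a,s')$ with probability
$$b_{\tilde z_t}(a|S_t)\,q_{\tilde z_t}(s'|S_t,a)\,(1+y_t),\qquad y_t\doteq e_t^\top G\,\xi_{\tilde z_t}(S_t,a,s').\tag{13}$$
This is a positive distribution for small $\delta$, since $\xi$ is bounded and centered. Unmarked expectations below are under $Q$.

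Because $\mathbb E[e_t|H_t]=0$, the law of the next step given $H_t$ alone is exactly $b_{\tilde z_t}q_{\tilde z_t}$. Bayes' rule therefore multiplies the posterior density by $1+y_t$. If $\Sigma_t$ is the posterior covariance, it follows that
$$\tilde z_{t+1}-\tilde z_t=\Sigma_tG\,\xi_{\tilde z_t}.\tag{14}$$

**Step 2: averaging out the state.** Let $N_T=\sum_{t<T}\mathbb E|e_t|^2$. We claim that, for any fixed matrix function $\Gamma_s$,
$$\sum_{t<T}\mathbb E[e_t^\top\Gamma_{S_t}e_t]=\sum_{t<T}\mathbb E[e_t^\top\bar\Gamma e_t]+O(1+\delta N_T).\tag{15}$$
Write $\Gamma-\bar\Gamma=U-PU$. Given $(z,H_t)$, the law of $S_{t+1}$ is within $O(\delta)$ of $P(S_t,\cdot)$. Hence
$$\mathbb E[e_t^\top(PU)_{S_t}e_t]=\mathbb E[e_t^\top U_{S_{t+1}}e_t]+O(\delta\,\mathbb E|e_t|^2).$$
By (14), replacing $e_t$ by $e_{t+1}$ in the quadratic form on the right costs $O(\delta\,\mathbb E\operatorname{tr}\Sigma_t)=O(\delta\,\mathbb E|e_t|^2)$. The resulting sum telescopes, which proves (15).

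**Step 3: change of measure.** From (4) and (13),
$$\int M_T(z,\mu)\lambda(z)\,dz=\mathbb E\prod_{t<T}\frac{\exp(\ell_z-\ell_{\tilde z_t})}{1+y_t}\cdot\frac{b_{\tilde z_t}(A_t|S_t)}{\mu_t(A_t|H_t)}.$$
Take logarithms and apply Jensen's inequality. The last factor contributes $\mathbb E\,\mathrm{KL}(b_{\tilde z_t}\|\mu_t)\ge0$, because $b_{\tilde z_t}$ is the law of $A_t$ given $H_t$. Dropping it removes $\mu$ from the bound.

For the other factors, Taylor expansion under (13) gives, with $s=S_t$,
$$\mathbb E[\ell_z-\ell_{\tilde z_t}\mid z,H_t]=e_t^\top\big(GB_s-\tfrac12F_s\big)e_t+O(\delta|e_t|^2),$$
$$\mathbb E[\log(1+y_t)\mid z,H_t]=\tfrac12e_t^\top GB_sGe_t+O(\delta|e_t|^2).\tag{16}$$
Using (7), (15) and $G=B^{-1}$, we conclude that
$$\log\sup_{z\in K}M_T(z,\mu)\ge\frac12\sum_{t<T}\mathbb E\big[e_t^\top(\mathrm{Id}-B^{-1})e_t\big]-O(1+\delta N_T).\tag{17}$$

**Step 4: the remainder.** The mutual information between $z$ and $H_T$ equals $\sum_t\mathbb E\log(1+y_t)$. By (15), (16) and $B^{-1}\succeq\frac12\mathrm{Id}$, it is at least $N_T/4-O(1+\delta N_T)$.

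For an upper bound, we use the covering argument of Yang and Barron (1999). Let $Q_z$ be the law of $H_T$ defined by (13) for a given $z\in K$. The functions $\tilde z_t$ of the history are the same for all $z$. The chain rule therefore gives $\mathrm{KL}(Q_z\|Q_{z'})=O(T|z-z'|^2)$.

Take a $T^{-1/2}$-net of $K$ with at most $(3\sqrt T)^k$ points, and let $Q'$ be the uniform mixture of their laws. The mutual information is at most
$$\mathbb E\,\mathrm{KL}(Q_z\|Q')\le k\log(3\sqrt T)+O(1).$$
For small $\delta$, the two bounds give $N_T=O(1+\log T)$.

**Step 5: the main term.** Under $Q_z$, the score of $H_t$ is $\sum_{u<t}G\xi_{\tilde z_u}/(1+y_u)$. Its summands are martingale differences with conditional covariances $GB_{S_u}G+O(\delta)$. The state transition probabilities are within $O(\delta)$ of $P$, so telescoping with (8) shows that the Fisher information of $H_t$ is $tB^{-1}+O(1+\delta t)$.

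The van Trees inequality, applied to $\tilde z_t$, now gives
$$\mathbb E[e_te_t^\top]\succeq\frac{B}{(1+O(\delta))t+C_\delta}.$$
The matrix $\mathrm{Id}-B^{-1}$ is positive semidefinite, and $\frac12\operatorname{tr}[(\mathrm{Id}-B^{-1})B]=\kappa_0$. Substituting in (17) yields
$$\log\sup_{z\in K}M_T(z,\mu)\ge(\kappa_0-O(\delta))\log T-C_\delta.$$
Choose $\kappa_0$ close to $\sup_{\mathcal O}\kappa$ and then $\delta$ small. Lemma 4.1 gives the first assertion.

For the limit, take $\mathcal O$ to be the interior of $\Omega$. It is dense in $\Omega$ and $\kappa$ is continuous, so this bound matches Theorem 4.3. ∎

### A.6 Proof of Corollary 4.5

Fix a positive $p$ with eigenpair $(\Lambda,\varphi)$ and tilted pair $(b,q)$. For any $(b',q')$ near $(b,q)$, define $p'$ by (9), keeping $\Lambda$ and $\varphi$ fixed. Its entries are positive and its row sums over $\mathcal S$ remain below one. Substitution in (3) shows that its tilted pair is $(b',q')$.

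Thus $p\mapsto(b,q)$ has a smooth local right inverse through every $p$, and is a submersion. The rank assumption holds, and we may compute $\kappa$ using the free entries of $b$ and $q$ as coordinates. In these coordinates, $J=\operatorname{diag}(J_1,0)$ and $I=\operatorname{diag}(0,I_1)$, with $J_1$ and $I_1$ positive definite. The block $J_1$ has dimension $|\mathcal S|(|\mathcal A|-1)$, and $\kappa$ is half this number. Theorem 4.4 applies. ∎

### A.7 Proof of Theorem 5.1

Fix $\omega$, and write $\mathbb E_\pi,\mathbb E_\mu$ for expectations under the two policies. Let $V_t$ be the finite-horizon value function of $\pi$, with $V_T=0$. Define
$$\alpha_t=r+p_\omega V_{t+1}-V_t,\qquad \sigma_t^2(s,a)=\operatorname{Var}_{s'\sim p_\omega(\cdot|s,a)}V_{t+1}(s').$$
Functions of $(s,a)$ are evaluated at $(S_t,A_t)$ when arguments are omitted. Also put
$$Y_t=\sum_{u<t}r(S_u,A_u)+V_t(S_t),\qquad W_t=\prod_{u<t}\frac{\pi(A_u|S_u)}{\mu_u(A_u|H_u)},\qquad \theta_t=T\Big(\frac{\mu_t(A_t|H_t)}{\pi(A_t|S_t)}-1\Big).$$

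Positivity makes the target chain mix geometrically, uniformly in $\omega$. Hence bounded additive functionals have variance $O(T)$ under $\pi$. With $\beta_\omega$ centered under the stationary law,
$$V_t=(T-t)v_\omega+\beta_\omega+O(e^{-c(T-t)}),\qquad \alpha_t=\alpha_\omega+O(e^{-c(T-t)}).$$
It follows that $\sigma_t^2=O(1)$, that $\bar g\doteq\mathbb E_\pi g\asymp T$, and that $\mathbb E_\pi(Y_t/T-v_\omega)^2=O(1/T)$.

**Step 1: a variance decomposition.** Under $\mu$, the process $W_tY_t$ is a martingale ending at $\mathrm{IS}$. Its increment is
$$W_{t+1}\Big[\alpha_t-\frac{Y_t\theta_t}T+V_{t+1}(S_{t+1})-p_\omega V_{t+1}\Big].$$
Define
$$L=\operatorname{Var}V_0(S_0)+\sum_t\mathbb E_\pi\sigma_t^2,\qquad \mathcal E=\sum_t\mathbb E_\pi\Big[W_{t+1}\Big(\alpha_t-\frac{Y_t\theta_t}T\Big)^2\Big],$$
and $Z=\sum_t(\sigma_t^2-\mathbb E_\pi\sigma_t^2)$. Sum the second moments of the increments and use $W=2-W^{-1}+W(1-W^{-1})^2$. This gives
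$$\mathbb V_T(\omega,\mu)=L+\mathcal E-\mathbb E_\mu Z+\sum_t\mathbb E_\pi\big[W_{t+1}(1-W_{t+1}^{-1})^2\sigma_t^2\big].\tag{18}$$
The term $L$ does not depend on $\mu$. The assumption on $r$ makes $\beta_\omega$ nonconstant, so compactness gives $L\asymp T$.

Suppose first that $|\theta_t|\le C$ for all $t$. Then $W_t$ and $W_t^{-1}$ are bounded, and $W_t^{-1}$ is a $\pi$-martingale with increments $O(1/T)$. Hence $\mathbb E_\pi(1-W_t^{-1})^2=O(1/T)$. The last sum in (18) is $O(1)$, and so is $\mathbb E_\mu Z=\mathbb E_\pi[(W_T^{-1}-1)Z]$. Therefore
$$\mathbb V_T(\omega,\mu)\le L+\mathcal E+O(1).\tag{19}$$

Suppose instead only that $\mathbb V_T(\omega,\mu)\le C_0T$. Every function $X$ of the trajectory satisfies
$$\bar g\,\mathbb E_\mu X=\mathbb E_\pi[gX]-\mathbb E_\mu[(\mathrm{IS}-\bar g)X].\tag{20}$$
Take $X=Z^2$ and write $x^2=\mathbb E_\mu Z^2$. Since $|Z|\le CT$ and $\mathbb E_\pi Z^2=O(T)$, Cauchy–Schwarz gives $x^2\le CT+C\sqrt T\,x$. Thus $x=O(\sqrt T)$. Taking $X=Z$ then gives $\mathbb E_\mu Z=O(1)$, because $\mathbb E_\pi[gZ]=\operatorname{Cov}_\pi(g,Z)=O(T)$. By (18),
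$$\mathbb V_T(\omega,\mu)\ge L+\mathcal E-O(1).\tag{21}$$
Taking $X$ to be an indicator in (20) shows that the two trajectory laws are within $O(T^{-1/2})$ in total variation. The event $\{W_t<\frac12\}$ is at least twice as likely under $\mu$ as under $\pi$. Consequently,
$$\mathbb P_\pi(W_t<\tfrac12)=O(T^{-1/2}).\tag{22}$$

**Step 2: upper bounds.** Since $\alpha_\omega=v_\omega f_\omega$,
$$\alpha_t-\frac{Y_t\theta_t}T=\frac{Y_t}T(f_\omega-\theta_t)+(\alpha_t-\alpha_\omega)+\Big(v_\omega-\frac{Y_t}T\Big)f_\omega.\tag{23}$$
For bounded $\theta_t$, this gives $\mathcal E\le C+C\sum_t\mathbb E_\pi(f_\omega-\theta_t)^2$. Taking $\theta_t=f_\omega$ in (19), and using (21) for the reverse inequality, we obtain
$$\mathbb V_T^*(\omega)=L+O(1)\asymp T.\tag{24}$$

Now consider policy (6). Let $n_t(\cdot)$ denote visit counts under $\pi$. The martingale $n_t(s,a,s')-p_\omega(s'|s,a)n_t(s,a)$ has second moment at most $t$. Each pair $(s,a)$ has conditional probability at least $c$ at each step, so Chebyshev's inequality gives $\mathbb P_\pi(n_t(s,a)<ct/2)=O(1/t)$. The empirical transition function therefore has mean squared error $O(1/t)$.

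Passing to the nearest member of the family at most doubles the error. The map from a transition function to $f$ is smooth, hence Lipschitz, on the compact convex set of transition functions with entries bounded below. Thus $\mathbb E_\pi(f_\omega-\theta_t)^2=O(1/t)$ and $\mathcal E=O(\log T)$. Equations (19) and (24) give the claimed bound for (6). The Markov policy $\mu=\pi$ has variance $O(T)$, so $\mathrm{PoR}_T^{\rm Markov}=O(1)$.

**Step 3: lower bound for all policies.** We may assume $\mathcal R_T(\omega,\mu)\le2$ for all $\omega$. Then (21) and (22) hold throughout $\Omega$.

Since $f_\omega$ is smooth and nonconstant, there are a pair $(s,a)$ and a segment $\omega(x)$, $x\in[0,1]$, along which $f_{\omega(x)}(s,a)$ has derivative at least $c_1>0$. For $1\le t\le\sqrt T$ and a small constant $\eta\le\frac12$, put $\eta_t=\eta/\sqrt t$ and
$$E_t(x)=\big\{(S_t,A_t)=(s,a),\ |\theta_t-f_{\omega(x)}(s,a)|\ge c_1\eta_t/2\big\}.$$
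The union of $E_t(x)$ and $E_t(x+\eta_t)$ is the event $\{(S_t,A_t)=(s,a)\}$, whose probability under $\pi$ is at least some $c_2>0$.

The target laws of $(H_t,A_t)$ at these two parameters have divergence $O(t\eta_t^2)=O(\eta^2)$. For small $\eta$, Pinsker's inequality gives
$$\mathbb P_{\pi,x}(E_t(x))+\mathbb P_{\pi,x+\eta_t}(E_t(x+\eta_t))\ge c_2/2.$$
Integrating over $x\in[0,1-\eta_t]$ yields $\int_0^1\mathbb P_{\pi,x}(E_t(x))\,dx\ge c_2/8$.

For $t\le\sqrt T$, we have $Y_t/T=v_\omega+O(T^{-1/2})$ on every trajectory. The last two terms of (23) are therefore $o(\eta_t)$. On $E_t(x)\cap\{W_{t+1}\ge\frac12\}$, the $t$-th integrand of $\mathcal E$ is at least $c/t$. By (22),
$$\int_0^1\mathcal E\,dx\ge\sum_{1\le t\le\sqrt T}\frac ct\ge c'\log T.$$
Equations (21) and (24) now give $\mathrm{PoR}_T\ge1+c\log T/T$.

**Step 4: lower bound for Markov policies.** Under the same assumption, let $\mu$ be Markov. Then $\theta_t$ is deterministic on $\{(S_t,A_t)=(s,a)\}$. For each $t\le T/2$, it differs by at least $c_1/2$ from $f_\omega(s,a)$ at one endpoint of the segment.

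At that endpoint, $Y_t/T\to v_\omega$ in probability, uniformly in $t$. By (22) and (23), the $t$-th term of $\mathcal E$ is at least a positive constant. Summing over $t$ shows that $\mathcal E\ge cT$ at one of the two endpoints. Equations (21) and (24) give $\mathrm{PoR}_T^{\rm Markov}\ge1+c$. ∎
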